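# Unitary approximation of nearly unitary banded and block CMV matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(n^2k)$ Hessenberg reduction of Gemignani and Robol for unitary diagonal plus rank $k$ matrices keeps the unitary part in block CMV shape, and obtains some of the zeros of this shape from the Nullity Theorem. We study how much of this structure survives when the matrix is only within $\varepsilon$ of a unitary one. For every $k\ge2$ and $0<\varepsilon<1$ we construct such a matrix, in block CMV shape, whose distance from every unitary matrix of that shape is at least $\varepsilon^{1/k}/3$. Hence no algorithm can compute the block CMV factorization of all nearly unitary inputs in a backward stable way. If $\varepsilon\le2^{-k}$, the sweeps that move the staircase during the reduction must discard parts of this matrix of total norm at least $\varepsilon^{1/k}/5$, however their angles are chosen.

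Conversely, for every staircase shape with $p\ge1$ subdiagonals and $q\ge1$ superdiagonals we prove that the distance is at most $C(p+q)^{11/2}\varepsilon^{1/(p+q)}$, independently of the size of the matrix. The best exponent for the block CMV shape therefore lies between $1/(4k)$ and $1/k$. The exponent $1/(p+q)$ is optimal for banded Hessenberg and for pentadiagonal matrices, and optimal up to a factor 2 for all bands. If the bandwidth may grow from $b$ to $b+s$, with $0\le s\le b$, the best exponent is of order $(s+1)/b$.

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ have a prescribed zero pattern $\mathcal S$. Suppose that $A$ is *$\varepsilon$-unitary*, that is, within $\varepsilon$ of a unitary matrix in the spectral norm. This is what one typically knows about a sparse unitary matrix produced by a floating point computation. We consider the problem of bounding
$$
d(A,\mathcal S)=\min\{\|A-U\|:\ U\in\mathcal S,\ U\text{ unitary}\}.
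$$
This distance measures the error made when a structure theorem for sparse unitary matrices is applied to $A$.

Our motivation is the Hessenberg reduction of a unitary diagonal plus rank $k$ matrix due to Gemignani and Robol [6]. They bring the unitary part to block CMV shape, a staircase of $k\times k$ blocks whose outermost blocks are triangular. They show that a unitary matrix of this shape, with nonsingular triangular blocks, is a product of two block diagonal unitary matrices of bandwidth $k$. They then move the staircase by one position at each step of the reduction. The triangular blocks allow a step to be done with $O(n)$ rotations, which gives the total cost $O(n^2k)$. The later algorithm of Bevilacqua, Del Corso and Gemignani [1] starts from the same factorization when its input is a block CMV matrix.

Both the factorization and the motion of the staircase use zeros that are never computed, but are deduced from the Nullity Theorem [5, 9]. The remark closing [6, Section 3.6] argues that in floating point arithmetic these entries stay at the level of the unit roundoff, because the matrix being transformed is unitary. It is natural to try to turn this argument into a stability theorem. We show that shape and near unitarity do not suffice for such a theorem, and we measure the loss.

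The exact structure of banded unitary matrices is well understood [2, 3, 7, 15]. Less is known about perturbations. For fixed $n$ the Łojasiewicz inequality gives a Hölder bound on $d(A,\mathcal S)$, with an exponent and a constant that may depend on $n$. Loring [10] gives a linear bound for triangular matrices. In the related setting of spin chains, Ranard, Walter and Witteveen [12, 13] round approximately local automorphisms to exactly local ones with a linear error, at the price of a larger range. We are not aware of earlier bounds, uniform in $n$, in which a band or a block CMV shape has to be kept.

The table lists our bounds for the worst case distance over all sizes $n$ and all $\varepsilon$-unitary $A$. Here $0<\varepsilon<1$ and $C$ is an absolute constant.

| Shape of $A$ | Shape of $U$ | Lower bound | Upper bound |
|---|---|---|---|
| block CMV, $k\ge2$ | same | $\varepsilon^{1/k}/3$ | $Ck^{11/2}\varepsilon^{1/(4k)}$ |
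| bandwidths $1\le p\le q$ | same | $\varepsilon^{1/(q+1)}$ | $C(p+q)^{11/2}\varepsilon^{1/(p+q)}$ |
| pentadiagonal, $\varepsilon\le2\cdot10^{-12}$ | same | $\varepsilon^{1/4}/4$ | $C\varepsilon^{1/4}$ |
| bandwidth $b\ge1$ | bandwidth $b+s$, $0\le s\le b$ | $5^{-s-1}\varepsilon^{(s+1)/(b+1)}$ | $Cb^{10}\varepsilon^{1/\lceil2b/(s+1)\rceil}$ |

For instance, with $k=16$ a block CMV shaped matrix can be $10^{-16}$-unitary and still be at distance at least $1/30$ from every unitary matrix of its shape. To guarantee a distance $\tau<1/3$, unitarity to $k\log_2(1/(3\tau))$ bits is necessary, and unitarity to $O(k\log(k/\tau))$ bits is sufficient.

The proofs rest on two constructions.

**Hiding a singular value.** A triangular block with all diagonal entries equal to $\delta$ can have a singular value as small as $\delta^k$. We pair it with a singular triangular block on the other side of the diagonal. The Nullity Theorem is then violated only by $\delta^k$, but a repair inside the shape has to change a diagonal entry of one of the two blocks by about $\delta$.

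**Scaling and pivoting.** We scale the rows of $A$ geometrically and orthogonalize the columns. A column pivoting of the result yields a permutation that lies in the shape. Undoing the scaling turns this crude exact solution into an accurate one. The choice of the pivots uses an idea of Shah and Urschel [14].

Section 2 contains the lower bounds for band matrices. Section 3 treats the block CMV shape and the consequences for [6]. The upper bounds are proved in Section 4, and Section 5 states what remains open.

## 2. Lower bounds: The banded case

### 2.1. Staircase shapes and their properties

We use MATLAB notation for submatrices and write $\sigma_1\ge\sigma_2\ge\dots$ for singular values, padded with zeros. A matrix is $\varepsilon$-unitary exactly when its singular values lie in $[1-\varepsilon,1+\varepsilon]$. We set $\mathcal E_j=\operatorname{span}(e_1,\dots,e_j)$, with $\mathcal E_j=\mathbb C^n$ for $j\ge n$.

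**Definition 1 (Staircase shape).** Let $p,q\ge1$. Let $\ell,r$ be nondecreasing maps of the positive integers to themselves, with $j\le\ell(j)\le j+p$ and $i\le r(i)\le i+q$. The space
$$
\mathcal S=\{A\in\mathbb C^{n\times n}:\ A\mathcal E_j\subseteq\mathcal E_{\ell(j)},\ \ A^H\mathcal E_i\subseteq\mathcal E_{r(i)}\ \text{ for all }i,j\}
$$
is a *staircase shape with bandwidths $(p,q)$*. For $s\ge0$ we denote by $\mathcal S^{(s)}$ the shape given by $\ell(j)+s$ and $r(i+s)$.

Thus $a_{ij}=0$ if $i>\ell(j)$ or $j>r(i)$, and in $\mathcal S^{(s)}$ each column is lengthened by $s$ entries at both ends. The full band is denoted by $\mathcal B_{p,q}$, and $\mathcal B_b=\mathcal B_{b,b}$. Notice that $\mathcal B_b^{(s)}=\mathcal B_{b+s}$.

We use three elementary facts without comment:

- The singular values of a submatrix do not exceed those of the matrix.
- The moduli of the diagonal entries of a triangular matrix lie between its extreme singular values.
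- The norm of a matrix is at most the sum of the norms of its (block) diagonals.

The next two lemmas are standard. The first is the Nullity Theorem for unitary matrices in quantitative form. The second is a version of the scaling used in decay estimates [4].

**Lemma 2.** *Let $U$ be unitary and $1\le i\le j<n$. The $j-i$ largest singular values of $U[i+1:n,1:j]$ are equal to 1, and*
$$
\sigma_{t+j-i}\big(U[i+1:n,\,1:j]\big)=\sigma_t\big(U[1:i,\,j+1:n]\big),\qquad1\le t\le i.
$$

*Proof.* With $X=U[1:i,1:j]$, the two blocks have Gram matrices $I_j-X^HX$ and $I_i-XX^H$. ∎

**Lemma 3.** *Let $\phi_1,\dots,\phi_n$ and $\nu$ be integers, and let $\Gamma_z=\operatorname{diag}(z^{-\phi_j})$. If $m_{ij}=0$ whenever $\phi_i-\phi_j>\nu$, then $\|\Gamma_\lambda M\Gamma_\lambda^{-1}\|\le\lambda^{-\nu}\|M\|$ for $0<\lambda\le1$.*

*Proof.* The matrix $z^\nu\Gamma_zM\Gamma_z^{-1}$ is a polynomial in $z$, and its norm is $\|M\|$ for $|z|=1$. Apply the maximum principle. ∎

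### 2.2. Keeping the bandwidth

For $0<\delta<1$ let $H_m=G_1G_2\cdots G_m$, where $G_j$ is the rotation of $\mathbb R^{m+1}$ in the plane $(j,j+1)$ with sine $\delta$. The matrix $H_m$ is orthogonal and upper Hessenberg. Its subdiagonal entries are equal to $\delta$, and its top right entry is $(-\delta)^m$.

Let $1\le p\le q$ and $n=p+q+1$. We define an orthogonal $n\times n$ matrix $W$ whose only nonzero entries are given by

- $H_{q+1}$, placed in the rows $1,p+1,\dots,n$ and the columns $1,\dots,q+1,n$;
- $I_{p-1}$, placed in the rows $2,\dots,p$ and the columns $q+2,\dots,q+p$.

The only entry of $W$ outside $\mathcal B_{p,q}$ is $w_{1n}=(-\delta)^{q+1}$. Let $A_{p,q}$ be $W$ with this entry replaced by zero.

**Theorem 4.** *The matrix $A_{p,q}\in\mathcal B_{p,q}$ is $\delta^{q+1}$-unitary, and $d(A_{p,q},\mathcal B_{p,q})\ge\delta$.*

*Proof.* Let $U\in\mathcal B_{p,q}$ be unitary. The first row of $U[1:p,q+2:n]$ is zero. By Lemma 2 with $i=t=p$ and $j=q+1$, the square matrix $U[p+1:n,1:q+1]$ is singular. It is upper triangular, so one of its diagonal entries vanishes. The corresponding entry of $A_{p,q}$ is $\delta$. ∎

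For $p=1$ this just expresses the known splitting of banded unitary Hessenberg matrices [3]. The shifted identity block carries the obstruction over to symmetric bands.

### 2.3. Enlarging the bandwidth

A few additional diagonals do not remove the loss.

**Theorem 5.** *For $0\le s\le b$ we have $d(A_{b,b},\mathcal B_{b+s})\ge(\delta/5)^{s+1}$.*

*Proof.* By Theorem 4 we may assume $s\ge1$. Put $A=A_{b,b}$, $n=2b+1$ and $\lambda=\delta/5$. Suppose that $U=A+X\in\mathcal B_{b+s}$ is unitary and $\xi=\|X\|\le\lambda^{s+1}$. Set
$$
T=U[b+1:n,\,1:b+1],\qquad Y=U[1:b,\,b+2:n].
$$
Lemma 2 gives $\sigma_{b+1}(T)=\sigma_b(Y)$. We estimate the two sides.

We have $T=\delta I+T_0+X_0$, where $T_0$ is strictly upper triangular with $\|T_0\|\le2$, and $X_0$ is a submatrix of $X$ with at most $s$ subdiagonals. Apply Lemma 3 with $\phi_j=j$, taking $\nu=-1$ for $T_0$ and $\nu=s$ for $X_0$. It shows that $T$ is similar to a matrix within $2\lambda+\xi\lambda^{-s}\le3\lambda$ of $\delta I=5\lambda I$. All the eigenvalues of $T$ therefore have modulus at least $2\lambda$. Since $\|T\|\le1$,
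$$
\sigma_{b+1}(T)\ge|\det T|\ge(2\lambda)^{b+1}\ge4\lambda^{b+1}.
$$

On the other side,
$$
Y=\begin{bmatrix}x^T&y\\ I_{b-1}+X_1&z\end{bmatrix},
$$
where $x^T,y,X_1,z$ are submatrices of $X$. Multiplying on the left by the row vector $[\,1,\ -x^T(I+X_1)^{-1}]$, whose norm is at least 1, gives
$$
\sigma_b(Y)\le\Big|\,y-\sum_{t\ge2}x^T(-X_1)^{t-2}z\,\Big|.
$$
Number the rows of $Y$ by $1,\dots,b$ and its columns by $2,\dots,b+1$. In this numbering the entry $(i,j)$ of the perturbation vanishes for $j>i+s$. A term with $t$ factors leads from index 1 to index $b+1$, so it vanishes unless $ts\ge b$. This includes the term $y$, for which $t=1$. Since $s\le b$,
$$
\sigma_b(Y)\le\sum_{t\ge b/s}\xi^t\le2\xi^{b/s}\le2\lambda^{b+1},
$$
which is a contradiction. ∎

In particular, a bound linear in $\varepsilon$ requires at least doubling the bandwidth.

### 2.4. Pentadiagonal matrices

For $b=2$ Theorem 4 gives the exponent $1/3$. Long matrices behave worse. The scalar CMV pattern and its transpose are both pentadiagonal, and a nearly unitary matrix can pass slowly from one to the other. A unitary matrix can do so only by decoupling.

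**Theorem 6.** *Let $0<\delta\le10^{-3}$ and $n\ge9+1/\delta$. There is a $2\delta^4$-unitary matrix $A\in\mathcal B_2$ of size $n$ with $d(A,\mathcal B_2)>\delta/3$.*

*Proof.* Given numbers $x_1,\dots,x_{n-1}$ and $t_1,\dots,t_{n-2}$, let $N$ and $M$ be the unit lower triangular matrices with two subdiagonals defined by
$$
n_{i+1,i}=x_i,\quad n_{i+2,i}=t_ix_ix_{i+1},\qquad m_{i+1,i}=-x_i,\quad m_{i+2,i}=(1-t_i)x_ix_{i+1}.
$$
The only possibly nonzero entries of $NM-I$ are
$$
\begin{aligned}
(NM)_{i+3,i}&=(1-t_i-t_{i+1})\,x_ix_{i+1}x_{i+2},\\
(NM)_{i+4,i}&=t_{i+2}(1-t_i)\,x_ix_{i+1}x_{i+2}x_{i+3}.
\end{aligned}\tag{1}
$$
Write $\tau_i=t_i$ for odd $i$ and $\tau_i=1-t_i$ for even $i$, so that $|1-t_i-t_{i+1}|=|\tau_{i+1}-\tau_i|$. We choose $x_1=x_2=x_{n-2}=x_{n-1}=1/10$, all the other $x_i$ equal to $\delta$, and
$$
\tau_i=\min\Big\{1,\max\Big\{0,\frac{i-4}{n-9}\Big\}\Big\}.
$$
The entries in (1) that contain a factor $1/10$ vanish, and the others have modulus at most $\delta^4$. Hence $\|NM-I\|\le2\delta^4$. Moreover $\|N-I\|\le0.11$.

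Let $N=WR$ be a QR factorization and put $A=(RM)^H$. Both $RM$ and $W=NR^{-1}$ have two subdiagonals. The identity $RM=W^H(NM)$ then shows that $RM$ has two superdiagonals and that $\|A-W\|\le2\delta^4$. So $A\in\mathcal B_2$ is $2\delta^4$-unitary.

Suppose that $U\in\mathcal B_2$ is unitary and $\|U-A\|\le\delta/3$. Then $\|U-W\|\le0.34\,\delta$, and
$$
N^{-1}UR=I+X,\qquad\|X\|\le\frac{1.11}{0.89}\,0.34\,\delta\le0.43\,\delta.
$$
Let $I+X=\Lambda R'$ be the LU factorization, with $\Lambda$ unit lower triangular. The part of the $j$-th column of $\Lambda$ below the diagonal is $X[j+1:n,1:j]\,(I+X[1:j,1:j])^{-1}e_j$, which has norm at most $0.44\,\delta$. Hence the entries of $N'=N\Lambda$ differ from those of $N$ by less than $\delta/2$.

Both $N'=UR(R')^{-1}$ and its inverse $R'R^{-1}U^H$ have two subdiagonals. The entries $x_i'=n'_{i+1,i}$ are nonzero, so $N'$ has the form above for some parameters $t_i'$. Let $M'$ and $\tau'_i$ correspond to these parameters.

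The difference $M'-(N')^{-1}=(N')^{-1}(N'M'-I)$ vanishes on and above the second subdiagonal, and therefore it is zero. By (1), all the $\tau_i'$ are equal.

For $i=1$ and $i=n-2$ we have $|x_i'x_{i+1}'-0.01|\le\delta/2$, and so
$$
|\tau_i'-\tau_i|=|t_i'-t_i|\le\frac{\delta}{0.01-\delta/2}<\frac12.
$$
This is impossible, because $\tau_1=0$ and $\tau_{n-2}=1$. ∎

With $\varepsilon=2\delta^4$ the distance is larger than $\varepsilon^{1/4}/4$.

## 3. Lower bounds: The block CMV case

Let $n$ be a multiple of $2k$. We denote by $\mathcal C_k$ the space of matrices with the pattern of $k\times k$ blocks
$$
\begin{bmatrix}
\times&\times&\mathsf L\\
\mathsf R&\times&\times\\
&\times&\times&\times&\mathsf L\\
&\mathsf R&\times&\times&\times\\
&&&\times&\times&\ddots\\
&&&\mathsf R&\times&\ddots
\end{bmatrix},
$$
where $\mathsf R$ and $\mathsf L$ stand for arbitrary upper and lower triangular blocks. This is the shape of [6, Section 3.2]. It is a staircase shape with bandwidths $(2k,2k)$.

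### 3.1. Computing the factorization

Let $k\ge2$ and $0<\delta<1$, and partition
$$
H_k=\begin{bmatrix}h^T&(-\delta)^k\\ R&g\end{bmatrix}.
$$
The $k\times k$ block $R$ is upper triangular, with diagonal entries $\delta$. Let $Z$ be the $k\times k$ matrix with ones on the first subdiagonal and zeros elsewhere, and define
$$
A=\begin{bmatrix}
0&0&I&0&0&0\\
I&0&0&0&0&0\\
0&e_1h^T&0&0&Z&0\\
0&R&0&0&ge_k^T&0\\
0&0&0&0&0&I\\
0&0&0&I&0&0
\end{bmatrix}\in\mathcal C_k.\tag{2}
$$
In the rest of this section, double subscripts on capital letters refer to $k\times k$ blocks.

**Theorem 7.** *The matrix $A$ in (2) is $\delta^k$-unitary, and*
$$
d(A,\mathcal C_k)\ge d(A,\mathcal B_{2k})\ge\delta/3.
$$

*Proof.* Replacing $Z$ by $Z+(-\delta)^ke_1e_k^T$ gives a row and column permutation of $H_k\oplus I$. This proves the first claim.

Let $U\in\mathcal B_{2k}$ be unitary, with $\xi=\|U-A\|<\delta/3$. The only nonzero block of $U[1:3k,4k+1:6k]$ is $U_{35}$. It is lower triangular, and its diagonal entries have modulus at most $\xi$. By Lemma 2, the product of the $2k$ largest singular values of $U[3k+1:6k,1:4k]$ equals $|\det U_{35}|\le\xi^k$.

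On the other hand, $U[3k+1:6k,1:4k]$ contains the upper triangular submatrix
$$
\begin{bmatrix}U_{42}&U_{44}\\0&U_{64}\end{bmatrix},
$$
whose determinant has modulus at least $(\delta-\xi)^k(1-\xi)^k$. Therefore $\xi\ge(\delta-\xi)(1-\xi)>4\delta/9$, a contradiction. ∎

**Remark 8.** The two factors in [6, Section 3.4] and [1, Lemma 4] are unitary and have bandwidth $k$. Every product of such factors differs from $A$ by at least $\delta/3$, whichever algorithm and working precision produced them. Requiring nonsingular triangular blocks in the input does not help, since $Z$ can be replaced by $Z+\gamma I$ with $\gamma\neq0$ arbitrarily small.

### 3.2. Moving the staircase

Step $j$ of the reduction in [6, Section 3.6] uses two kinds of rotations. Those of the first kind reduce column $j$ and chase the resulting bulges. Those of the second kind form *sweeps* of $k$ rotations on adjacent rows. They act from the bottom to the top on the rows $2tk+j,\dots,(2t+1)k+j$, for $t=1,2,\dots$.

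After the corresponding similarity, the entries of the trailing part that lie outside the shifted staircase are discarded. For an exactly unitary matrix the sweeps can be chosen so that these entries vanish. One might hope to keep them small for a nearly unitary matrix by a careful choice of the angles. The next theorem excludes this.

**Theorem 9.** *Let $A$ be as in (2), with $k\ge2$ and $\delta\le1/2$. Let $G$ be a direct sum of three unitary $2k\times2k$ matrices of bandwidth $k$, and let $B$ have the pattern*
$$
\begin{bmatrix}
\times&\times\\
\times&\times&\times&\mathsf L\\
\mathsf R&\times&\times&\times\\
&&\times&\times&\times&\mathsf L\\
&&\mathsf R&\times&\times&\times\\
&&&&\times&\times
\end{bmatrix}.\tag{3}
$$
*Then $\|GAG^H-B\|>\delta/5$.*

*Proof.* Suppose that
$$
\xi=\|GAG^H-B\|=\|GA-BG\|=\|AG^H-G^HB\|\le\delta/5\le0.1.
$$
The singular values of $A$ lie in $[3/4,5/4]$, so $\|B\|\le1.35$.

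The product $BG$ vanishes on the blocks left empty in (3). Hence $(GA)_{13}=G_{11}$, $(GA)_{64}=G_{66}$ and $(GA)_{42}$ have norm at most $\xi$. Since $G$ is unitary,
$$
\sigma_k(G_{12})\ge0.99,\qquad\sigma_k(G_{65})\ge0.99.
$$
The only nonzero blocks in the fourth block row of $GA$ are $(GA)_{42}$ and $(GA)_{45}$. Thus $\sigma_k((GA)_{45})\ge3/4-\xi\ge0.65$. From $(GAG^H)_{46}=(GA)_{45}G_{65}^H$ we obtain
$$
\sigma_k(B_{46})\ge0.65\cdot0.99-0.1>1/2.
$$

The blocks $(4,1)$ and $(3,6)$ of $AG^H-G^HB$ give
$$
\|RG_{12}^H-G_{34}^HB_{31}\|\le\xi,\qquad\|ZG_{65}^H-G_{43}^HB_{46}\|\le\xi.
$$
All four factors in the first inequality are upper triangular, and all four in the second are lower triangular. We can therefore compare diagonal entries. Those of $G_{34}$ have modulus at least $(0.99\,\delta-\xi)/1.35>\delta/2$. Those of $G_{43}$ have modulus at most $2\xi<\delta/2$.

Hence $|\det G_{34}|>|\det G_{43}|$. This contradicts Lemma 2, applied to the middle summand of $G$ with $i=j=k$. ∎

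Consider now the matrix $I_{2k}\oplus A\in\mathcal C_k$, with a zero low rank correction. Its first $k$ columns are already reduced, so the first $k$ steps consist of the sweeps alone.

**Corollary 10.** *Let $k\ge2$ and $\delta\le1/2$. Apply the sweeps of the first $k$ steps to $I_{2k}\oplus A$, with arbitrary angles, and after each step discard the entries outside the shifted staircase. The norms of the $k$ discarded matrices add up to more than $\delta/5$.*

*Proof.* Fix $t$ and consider the rows $2tk+1,\dots,(2t+2)k$. On these rows the $j$-th sweep is an upper Hessenberg matrix $S_j$ that acts only on the coordinates $j,\dots,j+k$. The product $S_k\cdots S_1$ has $k$ subdiagonals. For $i\le k$ its $i$-th row is $e_i^TS_i\cdots S_1$, which vanishes beyond position $i+k$.

The accumulated transformation is therefore $I_{2k}\oplus G$, with $G$ as in Theorem 9. After $k$ steps the staircase has moved by one block, so the trailing $6k\times6k$ part $B$ of the result has the pattern (3). By the triangle inequality, the norms of the discarded matrices add up to at least $\|GAG^H-B\|$. ∎

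**Remark 11.** Corollary 10 shows that an error analysis of this stage cannot rest only on the shape and on unitarity to working precision. We do not claim that the rounding errors of a given implementation lead to (2) from a diagonal input, and there is no conflict with the experiments on random matrices in [6]. The obstruction does not apply to algorithms that receive the unitary part as a product of rotations and keep it in that form.

## 4. Upper bounds: The general staircase case

Throughout this section
$$
\beta=p+q\ge2,\qquad K=2\beta^{9/2}.
$$

### 4.1. Choosing the pivots

We need a column ordering of a nearly banded unitary matrix whose leading submatrices are all well conditioned, with a bound independent of $n$. We start from the following special case of the stochastic domination theorem of Lyons [11, Theorem 6.2], written in the coupling form given by Strassen's theorem.

**Theorem 12 (Lyons).** *Let $W$ be a unitary $\mu\times\mu$ matrix, and let $\pi_j$ be the probability measure $\pi_j(T)=|\det W[1:j,T]|^2$ on the $j$-element subsets of $\{1,\dots,\mu\}$. For each $j<\mu$ there is a random pair $T\subset T'$ such that $T$ has law $\pi_j$ and $T'$ has law $\pi_{j+1}$.*

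Nested random sets with these laws are used by Shah and Urschel [14, Section 3] to obtain polynomial growth in Gaussian elimination. The next lemma is that idea in the form we need.

**Lemma 13.** *For every invertible $\Sigma\in\mathbb C^{\mu\times\mu}$ there are sets $T_1\subset\dots\subset T_\mu$, with $|T_j|=j$, such that $\|\Sigma[1:j,T_j]^{-1}\|\le\mu^{3/2}\|\Sigma^{-1}\|$ for all $j$.*

*Proof.* Write $\Sigma=LW$, with $L$ lower triangular and $W$ unitary. Then $\Sigma[1:j,T]=L[1:j,1:j]\,W[1:j,T]$ and $\|L[1:j,1:j]^{-1}\|\le\|\Sigma^{-1}\|$. So it is enough to treat $W$.

Join the couplings of Theorem 12 into a Markov chain $T_1\subset\dots\subset T_\mu$. Then
$$
\mathbb E\,\|W[1:j,T_j]^{-1}\|_F^2\le\sum_{|T|=j}\|\operatorname{adj}W[1:j,T]\|_F^2=j(\mu-j+1).
$$
Indeed, there are $j$ ways to delete a row. For each of them the squared moduli of the minors of order $j-1$ add up to 1 by the Cauchy–Binet formula, and each minor occurs for $\mu-j+1$ sets $T$.

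The sum of these bounds over $j$ is at most $\mu^3$, so some realization of the chain has the required property. ∎

**Lemma 14.** *Let $Q\in\mathbb C^{n\times n}$ be unitary with at most $p$ subdiagonals, and assume that $\|Q[1:i,\,i+q+1:n]\|\le1/2$ for all $i$. Then there are sets $S_1\subset\dots\subset S_n$, with $|S_i|=i$, such that*
$$
\|Q[1:i,S_i]^{-1}\|\le K\qquad\text{for all }i.
$$

*Proof.* We first choose $S_i$ when $0<i<n$ is a multiple of $\beta$. Split $Q[1:i,:]=[Q_a\ Q_b\ Q_c]$ after the columns $i-p$ and $\min\{i+q,n\}$. The columns of $Q_a$ contain all the nonzero entries of the corresponding columns of $Q$. They are therefore orthonormal, and orthogonal to the columns of $Q_b$ and $Q_c$.

The orthogonal complement of the range of $Q_a$ has dimension $p$, and on it $Q_bQ_b^H=I-Q_cQ_c^H\succeq\frac34I$. In an orthonormal basis of this complement, $Q_b$ becomes a matrix with $p$ rows, at most $p+q$ columns, and $\sigma_p(Q_b)\ge\sqrt3/2$.

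As in rank revealing factorizations [8], let $Y$ be a $p\times p$ submatrix of $Q_b$ with determinant of maximal modulus. By Cramer's rule the entries of $Y^{-1}Q_b$ have modulus at most 1, and $p$ of its columns form the identity. Hence
$$
\|Y^{-1}\|\le\frac2{\sqrt3}\sqrt{p+pq}\le\frac{\beta+1}{\sqrt3}\le\beta.
$$
Let $S_i$ consist of $1,\dots,i-p$ and of the indices of the columns of $Y$. Then $\|Q[1:i,S_i]^{-1}\|\le\beta$. Put also $S_0=\emptyset$ and $S_n=\{1,\dots,n\}$. The sets chosen so far are nested, because $\{1,\dots,i-p\}\subseteq S_i\subseteq\{1,\dots,i+q\}$.

It remains to fill the gaps. Let $i<i'$ be consecutive indices for which the sets have been chosen, so that $i'-i\le\beta$. Let $\Sigma$ be the Schur complement of $M_{11}=Q[1:i,S_i]$ in $Q[1:i',S_{i'}]$. Its inverse is a block of $Q[1:i',S_{i'}]^{-1}$, so $\|\Sigma^{-1}\|\le\beta$. Lemma 13 gives nested sets $T_j\subseteq S_{i'}\setminus S_i$ such that $\Sigma_j=\Sigma[1:j,T_j]$ satisfies $\|\Sigma_j^{-1}\|\le\beta^{5/2}$.

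Set $S_{i+j}=S_i\cup T_j$. Up to the order of the columns, $Q[1:i+j,S_{i+j}]=\left[\begin{smallmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{smallmatrix}\right]$, and the inverse of this matrix is
$$
\begin{bmatrix}M_{11}^{-1}&0\\0&0\end{bmatrix}
+\begin{bmatrix}-M_{11}^{-1}M_{12}\\I\end{bmatrix}\Sigma_j^{-1}\begin{bmatrix}-M_{21}M_{11}^{-1}&I\end{bmatrix}.
$$
Since $1+\|M_{11}^{-1}M_{12}\|^2=\|M_{11}^{-1}[M_{11}\ M_{12}]\|^2\le\beta^2$, the factor to the left of $\Sigma_j^{-1}$ has norm at most $\beta$. The same holds for the factor to the right, and for $i=0$ both are identities. The inverse thus has norm at most $\beta+\beta^{9/2}\le K$. ∎

### 4.2. Restoring unitarity

**Theorem 15.** *Let $\mathcal S$ be a staircase shape with bandwidths $(p,q)$, and let $A\in\mathcal S$ be $\varepsilon$-unitary, with $0<\varepsilon\le1$. Let $0\le s<\beta$ and $\nu=\lceil\beta/(s+1)\rceil$. Then*
$$
d(A,\mathcal S^{(s)})\le24\,\beta K\,(6K\varepsilon)^{1/\nu}\le576\,\beta^{10}\varepsilon^{1/\nu}.
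$$
*For $s=0$ we have $d(A,\mathcal S)\le800\,\beta^{11/2}\varepsilon^{1/\beta}$.*

*Proof.* Put $\delta=(6K\varepsilon)^{1/\nu}$ and $\kappa=2K\delta$. The first bound says that the distance is at most $12\beta\kappa$. The other two follow from it, using $(6K)^{1/\nu}\le6K$ and $(6K)^{1/\beta}\le16.5$.

If $\kappa>1/8$ we can take the identity matrix, since $\|A-I\|\le3$. So assume $\kappa\le1/8$. Then $\delta<1/2$ and $\varepsilon\le\kappa/12$, and $A$ is invertible. The proof has four stages.

*Scaling.* Let $m=s+1$, $\phi_j=\lceil j/m\rceil$ and $\Gamma=\operatorname{diag}(\delta^{-\phi_j})$. The matrix $\Delta=AA^H-I$ has bandwidth $\beta$ and norm at most $3\varepsilon$. Lemma 3 gives
$$
\|\Gamma\Delta\Gamma^{-1}\|\le3\varepsilon\delta^{-\nu}=\frac1{2K}.
$$
Let $Q$ be the unitary factor in a QR factorization of $\Gamma A$. Then
$$
Q\mathcal E_j=\Gamma A\mathcal E_j\subseteq\mathcal E_{\ell(j)}.\tag{4}
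$$
If $x\in\mathcal E_i$, then $A^H\Gamma^{-1}x\in\mathcal E_{r(i)}$, and so
$$
x+\Gamma\Delta\Gamma^{-1}x=\Gamma AA^H\Gamma^{-1}x\in Q\mathcal E_{r(i)}.
$$
The distance of $x$ from $Q\mathcal E_{r(i)}$ is thus at most $\|x\|/(2K)$. Equivalently,
$$
\|Q[1:i,\,r(i)+1:n]\|\le\frac1{2K}.\tag{5}
$$

*Pivoting.* By (4) and (5), Lemma 14 applies to $Q$. Let $\mathcal G_i$ be the span of the columns of $Q$ with index in $S_i$, and let $\mathcal G_i=\mathbb C^n$ for $i\ge n$. We claim that the exact inclusions
$$
Q\mathcal E_j\subseteq\mathcal G_{\ell(j)},\qquad\mathcal G_i\subseteq Q\mathcal E_{r(i)}\tag{6}
$$
hold for all $i$ and $j$.

For the first one, let $i=\ell(j)<n$ and $t\le j$. By (4), $Q[1:i,t]$ is a unit vector orthogonal to all the other columns of $Q[1:i,:]$. Since $Q[1:i,S_i]$ is invertible, $t$ must belong to $S_i$.

For the second one, every column of $Q[1:i,S_i]$ has norm at least $1/K$. By (5), none of them can have an index larger than $r(i)$.

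*Undoing the scaling.* Partition the indices into consecutive groups of size $m$, the last one possibly smaller. If a group ends at $i$, the $n\times i$ matrix $Q[:,S_i]\,Q[1:i,S_i]^{-1}$ has range $\mathcal G_i$, norm at most $K$, and leading block $I_i$. We take its columns with indices in that group as the corresponding block column of a matrix $\widetilde N$.

The matrix $\widetilde N$ is block lower triangular, with identity diagonal blocks and with all blocks of norm at most $K$. Since the spaces $\mathcal G_i$ are nested, $\widetilde N\mathcal E_i=\mathcal G_i$ for every multiple $i$ of $m$.

In $N=\Gamma^{-1}\widetilde N\Gamma$ the $t$-th block subdiagonal is multiplied by $\delta^t$. Therefore
$$
\|N-I\|\le K\sum_{t\ge1}\delta^t\le\kappa.
$$
Set $B=N^{-1}A$ and $\theta=2\kappa\le1/4$. We have $\|B-A\|\le\frac87\kappa(1+\varepsilon)\le\theta-\varepsilon$, so $B$ is $\theta$-unitary.

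The map $\Gamma^{-1}\widetilde N^{-1}$ sends $Q\mathcal E_j$ to $B\mathcal E_j$ for all $j$, and it sends $\mathcal G_i$ to $\mathcal E_i$ when $m$ divides $i$. Rounding an index up to a multiple of $m$ increases it by at most $s$. Hence (6) yields
$$
B\mathcal E_j\subseteq\mathcal E_{\ell(j)+s},\qquad\mathcal E_i\subseteq B\mathcal E_{r(i+s)}.\tag{7}
$$

*Orthogonalization.* Let $B=UR$ be the QR factorization in which $R$ has a positive diagonal. Since $U\mathcal E_j=B\mathcal E_j$ and $U^H=U^{-1}$, the inclusions (7) say that $U\in\mathcal S^{(s)}$.

It remains to bound $\|B-U\|=\|R-I\|$. The matrix $U^H$ has at most $p+s$ superdiagonals. The matrix $B$ has at most $q$, because $N^{-1}$ is lower triangular. So $R=U^HB$ has at most $\beta+s\le2\beta-1$ superdiagonals.

The singular values of $R$, and hence its diagonal entries, lie in $[1-\theta,1+\theta]$. Above the diagonal $R$ coincides with $R-R^{-H}$, whose norm is $\max_t|\sigma_t(R)-\sigma_t(R)^{-1}|\le3\theta$. We conclude that
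$$
\|A-U\|\le\|A-B\|+\|R-I\|\le\theta+\theta+3\theta(2\beta-1)\le12\beta\kappa.\qquad∎
$$

All the upper bounds in the table are special cases of Theorem 15. The choice $s=2b-1$ also shows that bandwidth $3b-1$ is enough for a bound linear in $\varepsilon$.

### 4.3. Dropping the triangular constraints

We finally show that, for the block CMV shape, the loss is due entirely to the triangular blocks. Let $\widehat{\mathcal C}_k$ be the pattern $\mathcal C_k$ with all blocks $\mathsf R$ and $\mathsf L$ allowed to be full. The following elementary result is a matrix counterpart of the rounding theorems in [12, 13].

**Proposition 16.** *If $A\in\widehat{\mathcal C}_k$ is $\varepsilon$-unitary, then $d(A,\widehat{\mathcal C}_k)\le21\varepsilon$.*

*Proof.* For $\varepsilon\ge1/10$ take the identity matrix. Otherwise let $W$ be unitary with $\|A-W\|\le\varepsilon$. Group the block rows as $\{1,2\},\{3,4\},\dots$ and the block columns as $\{1\},\{2,3\},\{4,5\},\dots$. With these groups, $\widehat{\mathcal C}_k$ is the space of block bidiagonal matrices.

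Let $J$ be the diagonal matrix equal to $I$ and $-I$ on alternate column groups. Then $AJA^H$ is block tridiagonal with respect to the row groups, and it lies within $3\varepsilon$ of the Hermitian unitary matrix $WJW^H$. Its off-diagonal blocks agree up to sign with those of $AA^H$, so each has norm at most $3\varepsilon$. Its block diagonal part is therefore within $9\varepsilon$ of $WJW^H$. The matrix sign $J'$ of this part is block diagonal, Hermitian and unitary, and $\|J'-WJW^H\|\le18\varepsilon$.

The matrix $B=(A+J'AJ)/2$ belongs to $\widehat{\mathcal C}_k$. It satisfies $\|B-W\|\le10\varepsilon<1$ and $J'B=BJ$. Thus $B^HB$ commutes with $J$. Being block tridiagonal with respect to the column groups, it must be block diagonal.

Hence the unitary matrix $U=B(B^HB)^{-1/2}$ belongs to $\widehat{\mathcal C}_k$, and $\|U-B\|\le10\varepsilon$. This gives $\|U-A\|\le21\varepsilon$. ∎

## 5. Conclusions and Future Work

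The triangular blocks that make the reduction of [6] linear in $k$ also make its structure theory sensitive to small departures from unitarity. An $\varepsilon$-unitary matrix in block CMV shape can be at distance $\varepsilon^{1/k}/3$ from all unitary matrices of that shape, and it is never farther than $Ck^{11/2}\varepsilon^{1/(4k)}$. Without the triangular constraints the distance is at most $21\varepsilon$.

We have determined the best exponent exactly only for banded Hessenberg and pentadiagonal matrices. For bandwidth $b\ge3$ it lies between $1/(2b)$ and $1/(b+1)$, and for the block CMV shape with $k\ge2$ a factor 4 remains. We have not tried to optimize the powers of $\beta$ in Theorem 15, nor to turn its proof into an efficient algorithm. It is also open whether the rounding errors of the complete reduction, started from a diagonal matrix, can produce matrices as bad as (2).
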